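# Adaptive $L_\infty$ Sample Complexity for Arbitrary Classes of Boolean Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic surrogates are standard in black-box optimization over the Boolean hypercube, and they can be trusted under arbitrary constraints only if they are accurate at every point. We show that every class of bounded quadratics in $n$ variables with $L_\infty$ metric entropy $H$ can be learned uniformly from $n^{1+o(1)}(n+H)$ noisy adaptive evaluations. Both terms are necessary. So is adaptivity: a nonadaptive learner may need $n^3$ evaluations when $H=n$. We deduce the adaptive and nonadaptive minimax rates of sparse, low-rank and bounded-weight quadratics, up to $n^{o(1)}$ factors. For $s$-sparse quadratics they are $s\min\{s,n\}$ and $\min\{s^2,n^3\}$, and the first is attained in polynomial time up to logarithms. This answers the question of van Doornmalen, Molina, Verdugo and Verschae of whether adaptivity can improve the rate for a natural polynomial class. The main tool is a nonlinear power iteration that is prevented from growing, and whose Jacobian locates the remaining error.

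## 1 Introduction

Many binary design problems have an objective $f\colon\{-1,1\}^n\to[-1,1]$ that is available only through noisy and expensive simulations. A common approach is to fit a quadratic surrogate and pass it to a solver. Since a general quadratic has about $n^2/2$ coefficients, one usually adds structure, such as sparse interactions [3] or a low-rank interaction matrix [11].

Van Doornmalen, Molina, Verdugo and Verschae [5] argued that the right guarantee for such a surrogate is $\|f-\widehat f\|_{L_\infty}\le\varepsilon$. Its maximizer is then $2\varepsilon$-optimal over any feasible set, including one chosen later. They proved that this guarantee costs $n^{d+1}$ noisy evaluations in degree $d$, and $ns^2$ for $s\le n$ terms of unrestricted degree. Their optimal learners fix all queries in advance, and they asked whether adaptivity improves the rate for any natural class.

For quadratics, their theorem puts the cost without structure at $n^3$. We ask how much an arbitrary structural assumption saves, and whether the saving requires adaptivity.

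**Our contributions.** Let $\sigma$ be the noise level. For every class $\mathcal F$ of bounded quadratics with local $L_\infty$ entropy $H$, we prove
$$m^*(\mathcal F,\varepsilon)\le n^{1+o(1)}\,(n+H)\,\frac{\sigma^2}{\varepsilon^2}.$$
No convexity, symmetry or spectral gap is assumed. For every $H$ between $2\log n$ and $n^2$, the bound is optimal up to the factor $n^{o(1)}$. Together with matching lower bounds, we obtain the following rates, in units of $\sigma^2/\varepsilon^2$ and up to $n^{o(1)}$ factors.

| Quadratics with | Nonadaptive | Adaptive |
|---|---|---|
| at most $s$ terms | $\min\{s^2,n^3\}$ | $s\min\{s,n\}$ |
| interaction rank at most $r$ | $n^3$ | $rn^2$ |
| coefficient $\ell_1$ norm at most $1$ | $n^3$ | $n^2\min\{n,\varepsilon^{-2}\}$ |

For example, a nonadaptive learner gains nothing from knowing that $f$ has only $n^{3/2}$ terms. An adaptive learner needs about $n^{5/2}$ evaluations, as if it knew which terms they were. Our general learner is not computationally efficient. For sparse quadratics we give a second learner that runs in polynomial time and loses only logarithmic factors.

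**Related work.** Metric entropy is the classical measure of difficulty for estimation in Hellinger or $L_2$ distance [14, 4], and it has been used for low-degree functions on the cube [7]. These arguments rely on the loss being visible under a fixed sampling distribution, which fails for $L_\infty$. For sparse regression in $\ell_2$, adaptivity saves at most a logarithmic factor [2].

The closest results concern bandits on the Euclidean ball. Lattimore and Hao [13] separated adaptive from nonadaptive optimization of a rank-one quadratic, at about $n^2$ and $n^3$ samples. Huang et al. [10] treated low-rank rewards with the noisy power method [9]. The idea that power iteration creates an adaptivity gap comes from these papers. Their algorithms rely on low rank and may query any unit vector. Our targets can have full rank, and the cube offers only vectors with small coordinates.

Amsel et al. [1] learn arbitrary finite matrix families in Frobenius norm from exact matrix–vector products, a model in which every product has the same price. Here the difficulty is to make noisy products cheap. Our sparse learner combines exponentiated-gradient updates [12] with a routine that finds large errors, a scheme used for cuts by Gupta, Roth and Ullman [8]. Deleting or reweighting a few coordinates to pass from a cut-type norm to the operator norm is familiar from Grothendieck factorization [19].

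## 2 Model

Throughout, $n$ exceeds a universal constant, and $c,C$ are positive universal constants. We set
$$k=\lceil\log_2(n+1)\rceil,\qquad \Lambda=\exp\sqrt{\log n\,\log\log n}.$$
Thus $\Lambda=n^{o(1)}$ and $k=\Lambda^{o(1)}$. Unmarked norms are Euclidean or operator norms, and $\|B\|_{4k}$ is a Schatten norm. We write $P_W$ for the orthogonal projection onto a subspace $W$, and $P_S$ for the projection onto the coordinates in $S$.

**Classes of quadratics.** Let $\mathcal P_{n,2}$ be the polynomials of degree at most two on $\{-1,1\}^n$ with $\|f\|_{L_\infty}\le1$, and let $\theta(f)$ be the vector of Fourier–Walsh coefficients. We single out three subclasses.

- $\mathcal Q_{n,s}$ contains the functions with at most $s$ nonzero coefficients.
- $\mathcal R_{n,r}$ contains those equal to an affine function plus $x^\top UV^\top x$, with $U,V\in\mathbb R^{n\times r}$.
- $\mathcal C_n$ contains those with $\|\theta(f)\|_1\le1$. It includes the cut function of every graph of total weight one.

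**Adaptive and nonadaptive queries.** As in [5], a query $X_t$ returns $f(X_t)+\xi_t$, where the $\xi_t$ are i.i.d. and $\mathbb Ee^{u\xi_t}\le e^{\sigma^2u^2/2}$. Let $m^*(\mathcal F,\varepsilon)$ be the least number of adaptive queries that gives $L_\infty$ error at most $\varepsilon$ with probability at least $3/4$, for every $f\in\mathcal F$ and every such noise law. Let $m^{\mathrm{na}}(\mathcal F,\varepsilon)$ be the same quantity when all queries are chosen, possibly at random, before any answer is seen.

We take $\sigma\ge1$. For smaller $\sigma$, the lower bounds hold unchanged and the upper bounds hold with $1$ in place of $\sigma$. Confidence is amplified in the usual way: among $O(\log(1/\delta))$ independent estimates, choose one within $2\varepsilon$ of a majority. Its error is at most $3\varepsilon$ with probability $1-\delta$.

**Local entropy.** Let $H(\mathcal F,\varepsilon)$ be the least $H$ such that, for all $g\in\mathcal F$ and $\rho\ge\varepsilon$, the set $\{f\in\mathcal F:\|f-g\|_{L_\infty}\le\rho\}$ is covered by $e^H$ balls of $L_\infty$ radius $\rho\Lambda^{-15}$. It is at most $\log|\mathcal F|$, and at most the log-covering number of $\mathcal F$ at radius $\varepsilon\Lambda^{-15}$. By a volume bound, it is always $O(n^2\log n)$.

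**From evaluations to matrix–vector products.** Arrange the nonconstant coefficients of a quadratic $\phi$ in a symmetric matrix indexed by $\{0,\dots,n\}$, with $\theta_{\{i\}}$ at $(0,i)$ and $\theta_{\{i,j\}}$ at $(i,j)$. A *rectangle* is a pair of disjoint nonempty index sets $I,J$. Its *block* $A$ is the $I\times J$ submatrix, and
$$\|A\|_\square=\max\{x^\top Ay:\ x\in[-1,1]^I,\ y\in[-1,1]^J\}.$$
Give $\Omega=I\cup J$ weights $p_i\ge1/(2n)$. Unless stated otherwise, $p_i=1/(2|I|)$ on $I$ and $p_i=1/(2|J|)$ on $J$. With $D=\operatorname{diag}(p)$, define
$$M=\tfrac12D^{-1/2}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}D^{-1/2},\qquad \mathcal B=\{v:|v_i|\le\sqrt{p_i}\},\qquad \|b\|_{\mathcal B}=\sum_i\sqrt{p_i}\,|b_i|. \tag{2.1}$$
Then
$$\|M\|_{\mathcal B}:=\max_{v\in\mathcal B}\|Mv\|_{\mathcal B}=\|A\|_\square,\qquad \frac{\|A\|_\square}{p(\Omega)}\le\|M\|\le n\|A\|_\square. \tag{2.2}$$
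A *probe* at $v\in\mathcal B$ returns $Mv+\eta$. The noise $\eta$ is independent of $v$ and of the past, has a density, and satisfies $\mathbb Ee^{\langle u,\eta\rangle}\le e^{\|u\|^2/2}$.

**Lemma 2.1 (Reduction to probes).**

(a) Every block satisfies $\|A\|_\square\le\|\phi\|_{L_\infty}$.

(b) There are $k$ fixed rectangles such that estimates of their blocks and of $\phi(\mathbf 1)$, each with error at most $t$, give an estimate of $\phi$ with $L_\infty$ error at most $3kt$.

(c) Let $\phi=(f-g)/\rho$, with $g$ a known quadratic and $0<\rho\le2$. If $\|A\|_\square\le n^2$, then $O(nk\sigma^2/\rho^2)$ queries simulate a probe up to total variation $n^{-10}$.

See Appendix B for the proof. Each constant-confidence run below uses at most $n^3$ probes, so we treat the simulation as exact.

## 3 Arbitrary classes of quadratics

**Theorem 3.1 (Sample complexity from entropy).** There are universal constants $c,C,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and every $\mathcal F\subseteq\mathcal P_{n,2}$,
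$$m^*(\mathcal F,\varepsilon)\le\Lambda^C\,\frac{\sigma^2}{\varepsilon^2}\,n\big(n+H(\mathcal F,\varepsilon)\big).$$
Conversely, for every $H\in[2\log n,n^2]$, some class of at most $e^H$ functions has $m^*\ge c\sigma^2n(n+H)/\varepsilon^2$. Some class of at most $e^n$ functions has $m^{\mathrm{na}}\ge c\sigma^2n^3/\varepsilon^2$.

The upper bound is the main result of the paper, and we begin with it.

### 3.1 Entropy upper bound

Suppose we know $g\in\mathcal F$ and $\rho\in[\varepsilon,2]$ with $\|f-g\|_{L_\infty}\le\rho$. Fix a rectangle and write $H=H(\mathcal F,\varepsilon)$. Let $\mathcal G$ be the set of matrices (2.1) of the functions $(f'-g)/\rho$, over all $f'\in\mathcal F$ within $\rho$ of $g$. Let $M^\circ\in\mathcal G$ be the true matrix. By Lemma 2.1(a), all members of $\mathcal G$ have operator norm at most $n$. Moreover, every subset of $\mathcal G$ contains a $2\Lambda^{-15}$-net of itself in $\|\cdot\|_{\mathcal B}$ with at most $e^H$ elements.

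The noise of a probe has squared norm of order $n$, so one accurate product costs about $n$ probes. If the range of the error is close to a known $w$-dimensional subspace, we can project the noise onto that subspace, and the cost falls to about $w$. The learner shrinks such a subspace repeatedly. Each reduction takes about $1+H/w$ products, and hence about $w+H$ probes.

Call $(S,W,\widehat M)$ a *$(w,\alpha)$-localization* if $S\subseteq\Omega$, the subspace $W\subseteq\mathbb R^S$ has dimension at most $w$, $\widehat M\in\mathcal G$, and
$$\|(P_S-P_W)(M^\circ-\widehat M)P_S\|\le\alpha .$$
In the next two lemmas, $1\le w\le2n$ and $\Lambda^{-3}\le\alpha\le1$. We put $h=w/\Lambda^5$ and $\zeta=\Lambda^{-10}$.

**Lemma 3.2 (Compression).** Given a $(w,\alpha)$-localization, $\Lambda^C(n+H)$ probes produce a matrix $\widehat M_1\in\mathcal G$, a set $S_1\subseteq S$ with $p(S\setminus S_1)\le\Lambda^{-2}$, and a family $\mathcal V$ of at most $e^H$ subspaces of $\mathbb R^{S_1}$ of dimension at most $h$. Put
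$$\Delta=P_{S_1}(M^\circ-\widehat M_1)P_{S_1},\qquad \widetilde\Delta=P_{S_1}P_W(M^\circ-\widehat M_1)P_{S_1}.$$
With probability at least $1-1/n$:

(i) $\|\widetilde\Delta-\Delta\|\le2\alpha$.

(ii) There is $V\in\mathcal V$ such that every $v\in\mathcal B\cap\mathbb R^{S_1}$ satisfies $\Delta v=a+e+e'$ for some $a\in V$, $\|e\|\le3\alpha\|v\|$ and $\|e'\|_{\mathcal B}\le\zeta$.

The proof fits $M^\circ$ on a design spread evenly over $W$. An error that is small on average over this design can be large in only a few directions. See Appendix C.1.

The error is now nearly of rank $h$, but we do not know which $V$ contains its range. The next lemma does not identify $V$. It finds a somewhat larger subspace that serves the same purpose.

**Lemma 3.3 (Range finding).** Suppose that (i) and (ii) hold. With $\Lambda^C(n+H)$ further probes and probability at least $1-\Lambda^{-1/2}$, one obtains a $(w/\Lambda,\,40k\alpha)$-localization $(S_2,W_2,\widehat M_1)$ with $S_2\subseteq S_1$ and $p(S_1\setminus S_2)\le\Lambda^{-2}$.

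*Proof sketch.* We run about $H/h$ power iterations in parallel. Every iterate is projected into $\mathcal B$ so that it can be probed. After each double step, we also subtract the projection of the whole tuple onto a convex set built from $\mathcal V$. By (ii), this removes almost everything, so the iterates stay small.

Now differentiate the output with respect to the Gaussian starting point. The Jacobian is a high power of the error matrix, with orthogonal projections inserted between the factors. Gaussian integration by parts shows that it cannot resemble the unmodified power, since the output would then be huge. Hence the inserted projections remove a noticeable part of the top singular space. Yet they remove only a few coordinates or a few dimensions. We make one of these removals permanent, which lowers a Schatten potential, and repeat. See Appendix C.2 for the full proof. ∎

*Proof of the upper bound in Theorem 3.1.* The triple $(\Omega,\mathbb R^\Omega,0)$ is a $(2n,\Lambda^{-3})$-localization. Apply the two lemmas in turn until $w<1$, aborting the run if a stated dimension or weight bound is exceeded. This takes $\ell\le1+\log(2n)/\log\Lambda$ steps. Since $(40k)^\ell=\Lambda^{1+o(1)}$, we have $\alpha\le\Lambda^{-1}$ throughout.

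At the end, $W=\{0\}$. We therefore know the block on $(I\cap S)\times(J\cap S)$ within $\Lambda^{-1}$ in $\|\cdot\|_\square$. The deleted weight is at most $2\ell\Lambda^{-2}\le1/(2\Lambda)$, so at most a $1/\Lambda$ fraction of each side is missing.

Recurse on the rectangles $(I\setminus S,J)$ and $(I\cap S,J\setminus S)$ when they are nonempty, each with its own weights. The area falls by a factor $\Lambda$ at each level. Hence there are at most $2^{1+2\log n/\log\Lambda}=\Lambda^{o(1)}$ rectangles, and the original block is learned within $\Lambda^{-1+o(1)}$.

Do this for the $k$ rectangles of Lemma 2.1(b), and estimate $f(\mathbf 1)$ by repetition. With probability $1-o(1)$, we obtain $f$ within $\rho/12$ from $\Lambda^Cn(n+H)\sigma^2/\rho^2$ queries. Amplify this to error $\rho/4$ and failure probability $\varepsilon/(8\rho)$. Any member of $\mathcal F$ within $\rho/4$ of the result is then within $\rho/2$ of $f$, and becomes the new $g$.

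Start at $\rho=2$ and stop once $\rho\le\varepsilon$. The failure probabilities sum to at most $1/4$, and $\sum_\rho\rho^{-2}\log(8\rho/\varepsilon)=O(\varepsilon^{-2})$. ∎

### 3.2 Entropy lower bound

All lower bounds use Gaussian noise and functions of two disjoint groups of variables $x,y$.

**Proposition 3.4 (Adaptive lower bounds).**

(a) Let $1\le j\le q\le n/2$ and $a=20\varepsilon/(q\sqrt j)$. The functions $x^\top Ay$ in $\mathcal P_{n,2}$ with $A\in\{-a,a\}^{q\times j}$ require $c\sigma^2q^2j/\varepsilon^2$ adaptive queries.

(b) Some class of at most $n^2$ functions requires $c\sigma^2n^2/\varepsilon^2$ adaptive queries.

**Proposition 3.5 (Nonadaptive lower bound).** Let $q=\lfloor n/2\rfloor$. The functions
$$f_{u,v}(x,y)=4\varepsilon\,\langle u,x\rangle\langle v,y\rangle/q^2,\qquad u,v\in\{-1,1\}^q,$$
require $c\sigma^2n^3/\varepsilon^2$ nonadaptive queries.

The latter is the Boolean analogue of the nonadaptive bound in [13]. Both propositions are proved in Appendix C.3. They complete Theorem 3.1: for $H<n$ use Proposition 3.4(b), and otherwise use part (a) with $q=\lfloor n/2\rfloor$ and $j=\min\{q,\lfloor H/n\rfloor\}$.

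## 4 Sparse, low-rank and bounded-weight quadratics

**Theorem 4.1 (Adaptive and nonadaptive rates).** Let $1\le s\le n^2$, $1\le r\le n$ and $0<\varepsilon\le\varepsilon_0$. In units of $\sigma^2/\varepsilon^2$,
$$\begin{aligned}
m^*(\mathcal Q_{n,s},\varepsilon)&\approx s\min\{s,n\}, & m^{\mathrm{na}}(\mathcal Q_{n,s},\varepsilon)&\approx\min\{s^2,n^3\},\\
m^*(\mathcal R_{n,r},\varepsilon)&\approx rn^2, & m^{\mathrm{na}}(\mathcal R_{n,r},\varepsilon)&\approx n^3,\\
m^*(\mathcal C_n,\varepsilon)&\approx n^2\min\{n,\varepsilon^{-2}\}, & m^{\mathrm{na}}(\mathcal C_n,\varepsilon)&\approx n^3.
\end{aligned}$$
Each lower bound holds up to a universal constant, and each upper bound up to a factor $\Lambda^C$. For $\mathcal Q_{n,s}$, the upper bounds hold up to $\log^Cn$ and are attained in time polynomial in $n$ and $\sigma/\varepsilon$.

### 4.1 Sample complexity upper bounds

By [5, Theorem 3.1], least squares learns all of $\mathcal P_{n,2}$ from $O(\sigma^2n^3/\varepsilon^2)$ nonadaptive queries. This gives every upper bound of order $n^3$.

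*Low rank.* In a ball of radius $\rho$, each coefficient lies in an interval of length $2\rho$. Compare it with a grid of spacing $\rho/n^3$. For $\mathcal R_{n,r}$, these comparisons are the signs of $O(n^5)$ quadratic polynomials in $O(nr)$ parameters. By Warren's theorem [20], $N$ quadratic polynomials in $d$ real variables realize at most $(CN)^d$ sign patterns. Functions with the same pattern are within $\rho/n$ of each other. Thus $H=O(nr\log n)$, and Theorem 3.1 applies.

*Bounded weight.* A function in $\mathcal C_n$ is an average of signed monomials. By Hoeffding's inequality and a union bound over the cube, some empirical average of $O(n/t^2)$ of them is uniformly within $t$ of it. Thus $H\le\Lambda^Cn/\varepsilon^2$, and Theorem 3.1 applies again.

*Sparsity.* Here we use a routine that finds a point of large error.

**Lemma 4.2 (Finding a witness).** Let $R=Ck^4$ with $C$ large enough. There is a polynomial-time procedure that makes $nk^{O(1)}$ probes and returns either nothing or a pair $x\in[-1,1]^I$, $y\in[-1,1]^J$. With probability at least $1-n^{-5}$, any returned pair has $x^\top Ay\ge1/(4R)$, and a pair is returned if $\|A\|_\square\ge4$.

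The proof, in Appendix D.1, is a simpler version of range finding.

With $m$ uniformly random queries, all empirical coefficients of degree at most two are accurate to $C\sigma\sqrt{k/m}$, with probability $1-1/n$. Zeroing those below this level gives a quadratic $g$ with
$$\|\theta(f)-\theta(g)\|_1\le Cs\sigma\sqrt{k/m}.$$
This proves the upper bounds of order $s^2$.

For $s>n$, take only $m=\lceil sn\sigma^2/\varepsilon^2\rceil$, and set $\rho=\varepsilon/(12k)$. Every block $A$ of $(f-g)/\rho$ then has entrywise $\ell_1$ norm at most $b=Ck^{3/2}\sqrt{s/n}$.

Maintain an estimate $\widehat A_t$ equal to $b$ times a convex combination of the signed matrix units. Apply Lemma 4.2 to $A-\widehat A_t$. If it returns $(x_t,y_t)$, update the combination by exponential weights with gains $\pm x_{t,i}y_{t,j}$. For any horizon $T$, the standard regret bound is
$$\sum_{t\le T}x_t^\top(A-\widehat A_t)y_t\le b\sqrt{2T\log(2n^2)}.$$
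Each term on the left is at least $1/(4R)$. So, for $T>32b^2R^2\log(2n^2)$, some call returns nothing, and then $\|A-\widehat A_t\|_\square<4$. This takes $(s/n)k^{O(1)}$ calls, hence $sk^{O(1)}$ probes. By Lemma 2.1, we obtain error $12k\rho=\varepsilon$ from $snk^{O(1)}\sigma^2/\varepsilon^2$ queries.

### 4.2 Sample complexity lower bounds

The adaptive bounds follow from Proposition 3.4(a) with these parameters:

- For $\mathcal Q_{n,s}$, take $q=\min\{s,\lfloor n/2\rfloor\}$ and $j=\min\{q,\lfloor s/q\rfloor\}$.
- For $\mathcal R_{n,r}$, take $q=\lfloor n/2\rfloor$ and $j=\min\{q,r\}$.
- For $\mathcal C_n$, take $q=\lfloor n/2\rfloor$ and $j=\min\{q,\lfloor1/(400\varepsilon^2)\rfloor\}$.

The functions of Proposition 3.5 lie in both $\mathcal R_{n,1}$ and $\mathcal C_n$. Only the nonadaptive sparse bound remains. For $s<50n$, it follows from the adaptive one.

**Proposition 4.3 (Nonadaptive sparse lower bound).** If $s\ge50n$, then $m^{\mathrm{na}}(\mathcal Q_{n,s},\varepsilon)\ge c\sigma^2\min\{s^2,n^3\}/\varepsilon^2$.

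*Proof sketch.* We sample $s$ terms of $f_{u,v}$ at random. Below $c\sigma^2s^2/\varepsilon^2$ queries, no single term stands out from the noise. A hybrid argument in Wasserstein distance then shows that, for every design, the information about $(u,v)$ obeys the same bound as in the dense case, up to a constant. See Appendix D.2. ∎

## 5 Open directions

The factor $\Lambda^C$ in Theorem 3.1 arises because every reduction of the subspace loses a logarithmic factor in accuracy. We do not know whether it can be made polylogarithmic. The theorem is sharp over all classes of a given entropy, but individual classes can be easier, as $\mathcal Q_{n,s}$ is for $s\ll n$. A class-by-class characterization is open. Finally, range finding is specific to matrices, and our results do not determine the adaptive rate of sparse polynomials of degree three or more.

## A Tools for the upper bounds

### A.1 Projections onto polytopes

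Let $\Pi=\Pi_{\mathcal K}$ be the nearest-point map onto a polytope $\mathcal K$. We use two standard facts. First, $\|\Pi a-\Pi a'\|^2\le\langle\Pi a-\Pi a',a-a'\rangle$. Second, outside a finite union of hyperplanes, $\Pi$ is locally affine, and its Jacobian is the orthogonal projection onto the directions of the smallest face containing $\Pi a$.

If $\mathcal K=\mathcal B\cap L$ for a subspace $L$, the first fact gives
$$\|\Pi a\|\le\|P_La\|,\qquad \|\Pi a-\Pi a'\|^2\le2\|a-a'\|_{\mathcal B}. \tag{A.1}$$
In this case the Jacobian projects onto $\{u\in L:u_T=0\}$, where $T=\{i:|v_i|=\sqrt{p_i}\}$ is the *tight set* of $v=\Pi a$. Note that $p(T)\le\|v\|^2$.

The next lemma is the usual degrees-of-freedom calculation [18, 16].

**Lemma A.1 (Noisy projection).** Let $\xi$ be standard Gaussian, and suppose $\mathbb E\max_{y\in\mathcal K}\langle\xi,y\rangle\le\omega$. Fix $z$ and $\beta>0$, and let $\mathsf J$ be the Jacobian of $\Pi$ at $z+\beta\xi$. Then
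$$\mathbb E\|z-\Pi(z+\beta\xi)\|^2\le\operatorname{dist}(z,\mathcal K)^2+2\beta\omega,\qquad \mathbb E\operatorname{tr}\mathsf J\le\omega/\beta.$$

*Proof.* Put $\widehat z=\Pi(z+\beta\xi)$. Expanding $\|z+\beta\xi-\widehat z\|^2\le\|z+\beta\xi-\Pi z\|^2$ gives
$$\|z-\widehat z\|^2\le\|z-\Pi z\|^2+2\beta\langle\xi,\widehat z-\Pi z\rangle,$$
which proves the first claim. Gaussian integration by parts gives $\beta\,\mathbb E\operatorname{tr}\mathsf J=\mathbb E\langle\xi,\widehat z\rangle\le\omega$. ∎

### A.2 Powers with inserted projections

For a nonzero linear map $B$ between Euclidean spaces, put $\Psi(B)=\|B\|_{4k}^{4k}$. For an orthogonal projection $Q$ on its domain, define the *removed mass*
$$\mu(Q)=\operatorname{tr}\big((\mathrm{Id}-Q)(B^\top B)^{2k}\big)/\Psi(B).$$
For a projection on the codomain, use $BB^\top$ instead.

**Lemma A.2 (Potential drop).** For a symmetric contraction $K$ on the domain, $\Psi(BK)\le\operatorname{tr}(K^2(B^\top B)^{2k})$. In particular, composing $B$ with a projection $Q$ on either side multiplies $\Psi$ by at most $1-\mu(Q)$.

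*Proof.* Let $u$ be a unit eigenvector of $KB^\top BK$. Since $\|Ku\|\le1$, Jensen's inequality gives
$$\langle Ku,B^\top BKu\rangle^{2k}\le\langle Ku,(B^\top B)^{2k}Ku\rangle.$$
Sum over an eigenbasis. For the codomain, transpose. ∎

A *masked power* of $B$ is obtained from $(B^\top B)^k$ in two steps. First, each of the $2k$ factors may be perturbed by at most $\|B\|_{4k}/(10k)$ in Schatten $4k$-norm. Second, orthogonal projections $Q_1,\dots,Q_q$ are inserted at arbitrary positions.

**Lemma A.3 (A bounded iteration removes mass).** Let $g$ be standard Gaussian on the domain of $B$. Let $x$ be a function of $g$ and of independent randomness, uniformly Lipschitz in $g$. Suppose that, almost surely, $\partial x/\partial g=\kappa U$, where $\kappa>0$ is fixed and $U$ is a masked power with $q$ projections, which may depend on all the randomness. If $\kappa^2\Psi(B)\ge16\,\mathbb E\|x\|^2$, then
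$$\frac1q\sum_{i=1}^q\mathbb E\,\mu(Q_i)\ge\frac1{4q^2}.$$

*Proof.* Write $\Psi=\Psi(B)$ and $G=(B^\top B)^k$, so that $\|G\|_F=\sqrt\Psi$. Gaussian integration by parts and Cauchy–Schwarz give
$$\mathbb E\operatorname{tr}(GU)=\kappa^{-1}\,\mathbb E\langle Gg,x\rangle\le\kappa^{-1}\sqrt{\Psi\,\mathbb E\|x\|^2}\le\Psi/4.$$

We now bound the trace from below for every realization. By Hölder's inequality for Schatten norms, undoing the perturbations changes it by at most $\big((1+\frac1{10k})^{2k}-1\big)\Psi\le\Psi/4$.

Next, replace the projections by the identity, from left to right. The change caused by $Q_i$ is the trace of the product with $\mathrm{Id}-Q_i$ in its place. The $2k$ factors immediately to its left form $(B^\top B)^k$ or $(BB^\top)^k$. Together with $\mathrm{Id}-Q_i$, they have Frobenius norm $\sqrt{\mu(Q_i)\Psi}$. The rest of the product consists of projections and $2k$ factors of Schatten $4k$-norm $\Psi^{1/(4k)}$. By Hölder's inequality, the change is at most $\Psi\sqrt{\mu(Q_i)}$.

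After all replacements, the trace equals $\Psi$. Hence $\operatorname{tr}(GU)\ge\Psi\big(\frac34-\sum_i\sqrt{\mu(Q_i)}\big)$. Comparing the two bounds gives $\sum_i\mathbb E\sqrt{\mu(Q_i)}\ge\frac12$, and Jensen's inequality finishes the proof. ∎

## B Proof of Lemma 2.1

(a) Put $\widetilde\phi(z)=\phi(z_0z_1,\dots,z_0z_n)$. For sign vectors $x$ on $I$ and $y$ on $J$, with all other coordinates set to one,
$$x^\top Ay=\frac14\sum_{a,b\in\{-1,1\}}ab\;\widetilde\phi(ax,by,\mathbf 1). \tag{B.1}$$
The maximum defining $\|A\|_\square$ is attained at sign vectors, so the claim follows.

(b) As in work on cut queries [15], the $\ell$th rectangle splits the indices by their $\ell$th binary digit. Estimate entry $(i,j)$ from the first digit at which $i$ and $j$ differ. From the $\ell$th error matrix, this keeps the entries whose indices share their first $\ell-1$ digits. That operation is an average of row and column sign changes, with one random sign per prefix, so it does not increase $\|\cdot\|_\square$. The nonconstant part of $\phi$ is therefore known within $kt$. Choosing the constant to match the estimate at $\mathbf 1$ adds at most $(k+1)t$.

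(c) Let $y$ be a sign vector. Apply (B.1) with $x$ running over the rows of a Hadamard matrix of order $\Theta(n)$, restricted to $|I|$ columns. With $O(\sigma^2/\rho^2)$ repetitions, this estimates $Ay$ with variance proxy at most $1/(4n)$ in every direction. The noise is a fixed linear function of the $\xi_t$ and does not depend on $y$. Products with $A^\top$ are handled in the same way.

Any $y\in[-1,1]^J$ is within $n^{-20}$ in each coordinate of a sum $\sum_{l=1}^{20k}2^{-l}y^{(l)}$ of sign vectors. Combining their estimates leaves a bias of norm at most $n^{-18}$. Finally, add independent $\mathcal N(0,1/(4n))$ noise to each coordinate. This provides a density, and the bias then changes the law by at most $n^{-10}$ in total variation. Apply this to the two parts of $D^{-1/2}v$ and multiply the result by $\frac12D^{-1/2}$. Since $p_i\ge1/(2n)$, the outcome is a probe. ∎

## C Omitted proofs of Section 3

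### C.1 Proof of Lemma 3.2

Put $\delta_0=\Lambda^{-15}$ and
$$\mathcal G'=\{M\in\mathcal G:\|(P_S-P_W)(M-\widehat M)P_S\|\le\alpha\}.$$
This known set contains $M^\circ$. Choose a $2\delta_0$-net $\mathcal M\subseteq\mathcal G'$ of size at most $e^H$. Every difference $E$ of two members of $\mathcal G'$ is symmetric and satisfies
$$\|(P_S-P_W)EP_S\|\le2\alpha,\qquad\|E\|\le2n. \tag{C.1}$$
We will choose $\widehat M_1\in\mathcal M$, so (i) follows.

*Trimming.* We first remove coordinates of high leverage, in the spirit of [6]. Let the columns of $O$ be an orthonormal basis of $W$, and let $o_i$ be its rows. Start with $S_1=S$, and write $\Gamma=n^{-4}\mathrm{Id}+\sum_{i\in S_1}o_io_i^\top$ for the current set. While some $i\in S_1$ has $o_i^\top\Gamma^{-1}o_i>\Lambda^3wp_i$, delete it.

Each deletion multiplies $\det\Gamma$ by at most $e^{-\Lambda^3wp_i}$. The determinant can fall by a total factor of at most $(1+n^4)^w$. Hence $p(S\setminus S_1)\le\Lambda^{-3}\log(1+n^4)\le\Lambda^{-2}$.

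Put $F=P_{S_1}O\Gamma^{-1/2}$. Then $\|F\|\le1$, and row $i$ of $F$ has squared norm at most $\Lambda^3wp_i$. For $v\in\mathbb R^{S_1}$, the vector $u=v-FF^\top v$ satisfies $\|u\|\le\|v\|$ and $O^\top u=n^{-4}\Gamma^{-1/2}F^\top v$. Thus $\|P_Wu\|\le n^{-2}\|v\|$, and (C.1) gives
$$\|P_{S_1}E(v-FF^\top v)\|\le(2\alpha+2/n)\|v\|\le3\alpha\|v\|. \tag{C.2}$$

*Design.* Draw $m=Cn$ standard Gaussian vectors $g_t\in\mathbb R^{\dim W}$, and put $v_t=Fg_t/(\Lambda^2\sqrt w)$. Coordinate $i$ of $v_t$ has variance at most $p_i/\Lambda$, so all $v_t$ lie in $\mathcal B$ with probability $1-o(1)$. By symmetrization and contraction,
$$\mathbb E\sup_{\|a\|=1}\Big|\frac1m\sum_t|\langle a,g_t\rangle|-\sqrt{2/\pi}\Big|\le4\sqrt{2n/m}.$$
For $C$ large, we can therefore fix a realization with all $v_t\in\mathcal B$ and $\frac1m\sum_t|\langle a,g_t\rangle|\ge\|a\|/2$ for every $a$. The seminorm $\nu(E)=\frac1m\sum_t\|Ev_t\|_{\mathcal B}$ then satisfies
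$$\frac1{2\Lambda^2\sqrt w}\sum_i\sqrt{p_i}\,\|(EF)_i\|\le\nu(E)\le\|E\|_{\mathcal B}, \tag{C.3}$$
where $(EF)_i$ is the $i$th row.

*Selection.* We use a minimum-distance estimate [21]. For each pair $M,M'\in\mathcal M$, choose $u_t\in\mathcal B$ so that the functional $\psi(E)=\frac1m\sum_t\langle u_t,Ev_t\rangle$ has $\psi(M-M')=\nu(M-M')$. There are at most $e^{2H}$ such functionals.

Spread $C(n+H)/\delta_0^2$ probes evenly over the $v_t$. Since $\|u_t\|\le1$, they estimate every $\psi(M^\circ)$ within $\delta_0$, with probability at least $1-1/n$. Let $\widehat M_1\in\mathcal M$ minimize the largest discrepancy from these estimates. A net point $M_0$ nearest to $M^\circ$ has discrepancy at most $3\delta_0$. Hence $\nu(M_0-\widehat M_1)\le6\delta_0$.

*Low rank.* Put $G=P_{S_1}(M_0-\widehat M_1)F$. By (C.3),
$$b:=\sum_i\sqrt{p_i}\,\|G_i\|\le12\delta_0\Lambda^2\sqrt w.$$
Ignore zero rows and set $q_i=\sqrt{p_i}\|G_i\|/b$, so that $\sum_iq_i=1$. The matrix with rows $\sqrt{p_i/q_i}\,G_i$ has Frobenius norm $b$. Keeping its $\lfloor h\rfloor$ largest singular values changes it by at most $b/\sqrt h$ in operator norm. Undo the row scaling and call the result $G^\flat$, with $G^\flat=0$ if $G=0$. By Cauchy–Schwarz,
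$$\|(G-G^\flat)z\|_{\mathcal B}\le\frac b{\sqrt h}\|z\|\le12\Lambda^{-10.5}\|z\|\le\frac\zeta2\|z\|.$$

Let $\mathcal V$ consist of the ranges of $G^\flat$, as this construction is carried out for every possible $M_0\in\mathcal M$. For the correct $M_0$,
$$\Delta v=G^\flat F^\top v+P_{S_1}(M_0-\widehat M_1)(v-FF^\top v)+\big[(G-G^\flat)F^\top v+P_{S_1}(M^\circ-M_0)v\big].$$
The second term is bounded by (C.2). The bracket has $\mathcal B$-norm at most $\zeta/2+2\delta_0\le\zeta$. This proves (ii). ∎

### C.2 Proof of Lemma 3.3

Set
$$\tau=\Lambda^{-3},\qquad \gamma^2=\frac{\zeta}{2n},\qquad N=\Big\lceil\frac{H+1}h\Big\rceil,\qquad \omega=N\sqrt{6h\log n},\qquad \beta=\frac{N\tau}{4\omega}.$$
For $v\in\mathcal B\cap\mathbb R^{S_1}$, average $\lceil w/\zeta\rceil$ probes, subtract $\widehat M_1v$, apply $P_{S_1}P_W$, and add $\mathcal N(0,\gamma^2\mathrm{Id})$ on $\mathbb R^{S_1}$. The result is $\widetilde\Delta v+\eta$, where $\eta$ is independent of $v$, has a density, and satisfies $\mathbb E\|\eta\|^2\le2\zeta$. We call this a *product*.

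*State and phases.* We maintain a set $S\subseteq S_1$ and a subspace $L\subseteq\mathbb R^S$, initially $S_1$ and $\mathbb R^{S_1}$. Let $B\colon L\to\mathbb R^S$ be the restriction of $P_S\Delta$. Both spaces only shrink, so $\|B\|$ and $\Psi(B)$ never increase.

There is one phase for each $\lambda=2^j\cdot20k\alpha$, with $j=2k,\dots,0$. A phase starts with $\|B\|\le4\lambda$, which holds for the first phase because $\|\Delta\|\le2n$. It runs $400k^3$ rounds, and it succeeds if $\|B\|\le2\lambda$ at the end. We analyse a round conditionally on the past, assuming that all earlier phases succeeded.

*One round.* Write $\Pi_L=\Pi_{\mathcal B\cap L}$ and $\Pi_S=\Pi_{\mathcal B\cap\mathbb R^S}$. The vector $a$ in (ii) has norm at most $3n$. For each $V\in\mathcal V$, fix a $\sqrt\zeta$-net of its ball of radius $3n$, with at most $n^{2h}$ points. Let $\mathcal K\subseteq L^N$ be the convex hull of all tuples
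$$\big(\Pi_L(a_1/\lambda),\dots,\Pi_L(a_N/\lambda)\big)$$
in which $a_1,\dots,a_N$ lie in the net of one common $V$. These tuples have norm at most $\sqrt N$, and there are at most $e^Hn^{2hN}\le n^{3hN}$ of them. The Gaussian maximal inequality shows that Lemma A.1 applies with our $\omega$.

Starting from $x_0=0$, compute the following $N$-tuples for $t=1,\dots,k$:
$$\begin{aligned}
u_t&=\Pi_L(x_{t-1}+\gamma g_t),\\
v_t&=\Pi_S\big((\widetilde\Delta u_t+\eta_t)/\lambda\big),\\
z_t&=\Pi_L\big((\widetilde\Delta v_t+\eta_t')/\lambda\big),\\
x_t&=z_t-\Pi_{\mathcal K}(z_t+\beta g_t').
\end{aligned}$$
Here $g_t,g_t'$ are fresh standard Gaussians on $L^N$. The first three lines act on each member of the tuple separately. Every projection is evaluated at a point with a density, so it is almost surely locally affine there.

Choose one of these $4k$ steps uniformly at random, and update the state as follows.

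- If it is of one of the first three kinds, choose a uniform member of its output tuple. Delete the tight set $T$ of that vector from $S$, and replace $L$ by $\{u\in L:u_T=0\}$.
- Otherwise, let $\mathsf J$ be the Jacobian of $\Pi_{\mathcal K}$ at that step, and let $\bar{\mathsf J}$ be the average of its $N$ diagonal blocks. Then $0\preceq\bar{\mathsf J}\preceq\mathrm{Id}$ on $L$. Draw $\vartheta$ uniformly from $[0,1]$, and remove from $L$ the eigenspaces of $\bar{\mathsf J}$ with eigenvalue above $\vartheta$. The projection onto the removed space has mean $\bar{\mathsf J}$.

*The iterates stay small.* We show by induction that $\mathbb E\|x_t\|^2\le N\tau$. Both $P_S\widetilde\Delta P_L$ and $P_L\widetilde\Delta P_S$ have norm at most $4\lambda+2\alpha\le5\lambda$. Also, $\zeta/\lambda$ and $\zeta/\lambda^2$ are at most $\tau/\Lambda$. By (A.1) and the induction hypothesis,
$$\mathbb E\|u_t\|^2,\ \mathbb E\|v_t\|^2,\ \mathbb E\|z_t\|^2\le CN\tau. \tag{C.4}$$

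Let $v,z,\eta'$ be corresponding members of $v_t,z_t,\eta'_t$. Decompose $\Delta v$ by (ii), and let $a^*$ be a net point nearest to $a$. By (i), (A.1) and the $1$-Lipschitz property of $\Pi_L$,
$$\|z-\Pi_L(a^*/\lambda)\|\le\sqrt{2\zeta/\lambda}+\frac{5\alpha\|v\|+\|\eta'\|+\sqrt\zeta}{\lambda}.$$
The same $V$ works for all $N$ members. Since $\alpha/\lambda\le1/(20k)$, it follows that
$$\mathbb E\operatorname{dist}(z_t,\mathcal K)^2\le CN\tau\,(k^{-2}+\Lambda^{-1})\le N\tau/2.$$
Lemma A.1 gives $\mathbb E\|x_t\|^2\le N\tau/2+2\beta\omega=N\tau$, which completes the induction.

*Each update is small.* By (C.4) and $p(T)\le\|v\|^2$, the expected deleted weight is at most $C\tau$. Deleting coordinates does not increase the codimension of $L$ in $\mathbb R^S$. By Lemma A.1, the second kind of update increases it in expectation by at most
$$\mathbb E\operatorname{tr}\bar{\mathsf J}\le\frac{\omega}{\beta N}=\frac{24h\log n}\tau=\frac{24w\log n}{\Lambda^2}. \tag{C.5}$$

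*Each update makes progress.* Suppose that $\|B\|>2\lambda$. Hold all randomness in the round fixed except $g_1$. This includes the product noises, which are independent of $g_1$. By the chain rule,
$$\partial x_k/\partial g_1=\gamma\lambda^{-2k}U,$$
where $U$ alternates $P_S\widetilde\Delta P_L\otimes\mathrm{Id}_N$ and $P_L\widetilde\Delta P_S\otimes\mathrm{Id}_N$, with $4k$ orthogonal projections inserted. These are the Jacobians of $\Pi_L$ and $\Pi_S$, and the maps $\mathrm{Id}-\mathsf J$.

Each of the $2k$ factors differs from $B\otimes\mathrm{Id}_N$ or its transpose by at most $2\alpha$ in operator norm. In Schatten $4k$-norm, the difference is at most
$$2\alpha(2nN)^{1/(4k)}\le4\alpha N^{1/(4k)}\le\|B\otimes\mathrm{Id}_N\|_{4k}/(10k).$$
So $U$ is a masked power of $B\otimes\mathrm{Id}_N$. Moreover,
$$\gamma^2\lambda^{-4k}\,\Psi(B\otimes\mathrm{Id}_N)\ge\gamma^2\,16^kN\ge16N\tau.$$
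By Lemma A.3, the projection at the chosen step has expected removed mass at least $1/(64k^2)$.

For the first three kinds of step, this mass is the average of the masses removed from $B$ by the $N$ diagonal blocks. For the fourth, it equals $\operatorname{tr}(\bar{\mathsf J}(B^\top B)^{2k})/\Psi(B)$. In both cases, Lemma A.2 shows that the update multiplies $\Psi(B)$ by at most $1-1/(64k^2)$ in expectation.

*Conclusion.* A phase starts with $\Psi(B)\le2n(4\lambda)^{4k}$. If it fails, then $\|B\|>2\lambda$ in every round, and $\Psi(B)>(2\lambda)^{4k}$ at the end. By Markov's inequality, this has probability at most
$$2n\,16^k\big(1-1/(64k^2)\big)^{400k^3}\le1/n.$$
There are $O(k)$ phases and $O(k^4)$ rounds. Apply Markov's inequality to the deleted weight and to (C.5), counting rounds up to the end of the first failed phase. With probability $1-k^{O(1)}/\Lambda$, all phases succeed, the deleted weight is at most $\Lambda^{-2}$, and $L$ has codimension at most $w/\Lambda$ in $\mathbb R^S$.

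Let $S_2=S$, and let $W_2$ be the orthogonal complement of $L$ in $\mathbb R^S$. Then
$$\|(P_{S_2}-P_{W_2})(M^\circ-\widehat M_1)P_{S_2}\|=\|B\|\le40k\alpha.$$
The number of probes is $O(k^5)\,N\lceil w/\zeta\rceil\le\Lambda^{16}(n+H)$. ∎

### C.3 Proofs of Propositions 3.4 and 3.5

Under Gaussian noise and any adaptive design,
$$\operatorname{KL}(P_f\|P_{f'})=\frac1{2\sigma^2}\sum_{t\le m}\mathbb E_f\big(f(X_t)-f'(X_t)\big)^2.$$

*Proof of Proposition 3.4.* (a) Draw $A$ uniformly from $\{-a,a\}^{q\times j}$. By Khintchine's inequality,
$$\|A-A'\|_\square\ge\frac1{\sqrt2}\sum_i\|A_i-A_i'\|\ge a\sqrt{2/j}\;d_{\mathrm H}(A,A'),$$
where $d_{\mathrm H}$ is the Hamming distance. Round the learner's output to the nearest function of this form. If the output is $\varepsilon$-accurate, at most $qj/10$ signs are wrong.

Suppose that $m\le\sigma^2/(100a^2)$. Matrices differing in one sign then have divergence at most $1/50$, and total variation at most $1/10$ by Pinsker's inequality. Each sign is therefore wrong with probability at least $0.45$. It follows that more than $qj/10$ signs are wrong with probability at least $0.38$.

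By Hoeffding's inequality, $\mathbb P(\|A\|_\square>1)\le4^qe^{-q/(800\varepsilon^2)}\le0.1$ for $\varepsilon\le\varepsilon_0$. So the learner fails with probability at least $0.28$ on some bounded member.

(b) Let $q\in(n/4,n/2]$ be a power of two. Take the zero function and the functions $3\varepsilon\langle u,x\rangle\langle v,y\rangle/q^2$, where $u,v$ are rows of a Hadamard matrix of order $q$. At every point, the mean square of the nonzero members is $9\varepsilon^2/q^2$. Hence some nonzero member has $\operatorname{KL}(P_0\|P_f)\le9m\varepsilon^2/(2\sigma^2q^2)$. A successful learner distinguishes it from zero, which requires total variation at least $1/2$. By Pinsker's inequality, $m\ge\sigma^2q^2/(9\varepsilon^2)$. ∎

*Proof of Proposition 3.5.* Draw $u,v$ uniformly and condition on the design. Let $\mathcal I$ be the mutual information between $(u,v)$ and the answers. Comparing with the zero function gives $\mathcal I\le8m\varepsilon^2/(\sigma^2q^2)$.

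For a fixed sign vector $u'$, we have $\mathbb P(|\langle u,u'\rangle|\ge q/4)\le2e^{-q/32}$. By Fano's inequality, every estimate $\widehat u$ therefore satisfies
$$\mathbb P\big(|\langle u,\widehat u\rangle|\ge q/4\big)\le\frac{\mathcal I+\log2}{q/32-\log2}. \tag{C.6}$$
If $\widehat f$ is $\varepsilon$-accurate, its maximizer $(\widehat u,\widehat v)$ has $f_{u,v}(\widehat u,\widehat v)\ge2\varepsilon$, so the event in (C.6) occurs. Success thus requires $\mathcal I\ge cq$, which gives the claim. ∎

## D Omitted proofs of Section 4

### D.1 Proof of Lemma 4.2

Start with the default weights, of total one. The weights will increase, and $M$ and $\mathcal B$ always refer to their current values. In a round, draw a standard Gaussian $g$ and compute
$$v_0=\Pi_{\mathcal B}(g/n),\qquad v_t=\Pi_{\mathcal B}(Mv_{t-1}+\eta_t),\quad t=1,\dots,2k.$$
Each product averages $O(nkR^2)$ probes, so that $\mathbb E\|\eta_t\|^2\le1/(100kR^2)$. If some $\|v_t\|^2\ge1/R$, stop at the end of the round. Otherwise, choose $t\in\{0,\dots,2k\}$ uniformly and double $p_i$ on the tight set of $v_t$. Run at most $R$ rounds. Each update adds at most $1/R$ to the total weight, which therefore stays at most two.

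Suppose that $\|A\|_\square\ge4$. By (2.2), $\|M\|\ge2$ throughout. Lemma A.3 applies to $x=v_{2k}$ with $\kappa=1/n$ and $q=2k+1$, because $\|x\|^2\le2$ and $\Psi(M)\ge16^k$.

Doubling the weights on $T$ replaces $M$ by $KMK$, where $K^2=\mathrm{Id}-P_T/2$. By Lemma A.2, a round multiplies $\Psi(M)$ by at most $1-1/(8(2k+1)^2)$ in expectation, if we count the potential as zero once the procedure stops. By (2.2), before stopping it always lies between $(\|A\|_\square/2)^{4k}$ and $2n(n\|A\|_\square)^{4k}$. The ratio of these bounds is $e^{O(k^2)}$. Hence the procedure stops within $R=Ck^4$ rounds with probability at least $1-1/n$.

By Markov's inequality, with probability at least $0.9$ all noise vectors have $\|\eta_t\|^2\le1/(4R)$ and all starting vectors have $\|v_0\|^2<1/R$. The vector that caused the stop then has $t\ge1$. Since $\|v_t\|^2\le\langle v_t,Mv_{t-1}+\eta_t\rangle$, we obtain
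$$\langle v_t,Mv_{t-1}\rangle\ge\|v_t\|^2/2\ge1/(2R).$$
By (2.1), the left side is the average of $x^\top Ay$ over two known pairs with entries in $[-1,1]$.

Estimate both values within $1/(8R)$ from $O(kR^2)$ further probes, and return a pair if its estimate is at least $3/(8R)$. Repeating the whole procedure $O(k)$ times gives the stated probability. ∎

### D.2 Proof of Proposition 4.3

Let $q=\lfloor n/2\rfloor$, and draw $u,v$ uniformly from $\{-1,1\}^q$. For $e=(i,j)\in[q]^2$, put $z_e=u_iv_j$. Draw independent uniform pairs $e_l=(i_l,j_l)$ for $l\le s$, and set
$$f(x,y)=\frac{4\varepsilon}s\sum_{l=1}^sz_{e_l}\,x_{i_l}y_{j_l}.$$
Then $f\in\mathcal Q_{n,s}$ and $f(u,v)=4\varepsilon$. By Hoeffding's inequality, $f\le f_{u,v}+\varepsilon$ everywhere, except with probability $4^qe^{-s/32}=o(1)$. On that event, a maximizer $(\widehat u,\widehat v)$ of an $\varepsilon$-accurate estimate has $f_{u,v}(\widehat u,\widehat v)\ge\varepsilon$, and so $|\langle u,\widehat u\rangle|\ge q/4$. By (C.6), success requires $\mathcal I\ge cq$.

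Condition on the design and suppose that $b:=32m\varepsilon^2/(s^2\sigma^2)\le1/2$. After multiplication by $\sqrt2/\sigma$, the vector of answers is
$$\sum_{l=1}^sz_{e_l}a_{e_l}+\xi+\xi'.$$
Here the $a_e\in\mathbb R^m$ are fixed vectors with $\|a_e\|^2=b$, and $\xi,\xi'$ are independent with standard Gaussian law $\varphi$.

Let $\pi_z$ be the law of $z_ea_e$ for a uniform $e$, and let $\pi_0$ be the law of $\pm a_e$ with an independent uniform sign. The density of $\pi_z*\varphi$ relative to $\varphi$ is
$$y\mapsto\frac{e^{-b/2}}{q^2}\sum_e\big(\cosh\langle a_e,y\rangle+z_e\sinh\langle a_e,y\rangle\big).$$
The density of $\pi_0*\varphi$ is the $\cosh$ part, which is at least $e^{-b/2}$. The $z_e$ are orthonormal random variables, so
$$\mathbb E_z\,\chi^2(\pi_z*\varphi\,\|\,\pi_0*\varphi)\le\frac{e^{2b}-1}{2q^2}\le\frac{2b}{q^2}.$$

The negative log-density of $\pi_0*\varphi$ has Hessian equal to the identity minus a covariance matrix of the vectors $\pm a_e$. It is therefore at least $\frac12\mathrm{Id}$. For any measure $\nu$ with this property, Talagrand's inequality [17] states that $W_2^2(\cdot,\nu)\le4\operatorname{KL}(\cdot\|\nu)$, where $W_2$ is the quadratic Wasserstein distance. Since $\operatorname{KL}\le\chi^2$,
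$$\mathbb E_z\,W_2^2(\pi_z*\varphi,\pi_0*\varphi)\le8b/q^2.$$

Convolution does not increase $W_2$. Replacing the $s$ summands one at a time thus gives
$$W_2(\pi_z^{*s}*\varphi,\ \pi_0^{*s}*\varphi)\le s\,W_2(\pi_z*\varphi,\pi_0*\varphi).$$
Finally, joint convexity of the divergence gives $\operatorname{KL}(P*\varphi\|Q*\varphi)\le\frac12W_2^2(P,Q)$ for all $P,Q$. Applying this with the second noise vector $\xi'$,
$$\mathcal I\le\mathbb E_z\operatorname{KL}\big(\pi_z^{*s}*\varphi*\varphi\,\big\|\,\pi_0^{*s}*\varphi*\varphi\big)\le\frac{4s^2b}{q^2}=\frac{128\,m\varepsilon^2}{\sigma^2q^2}.$$
A successful learner must therefore have either $b>1/2$ or $m\ge c\sigma^2q^3/\varepsilon^2$. In both cases, $m\ge c\sigma^2\min\{s^2,n^3\}/\varepsilon^2$. ∎
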